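\documentclass[12pt,reqno]{amsproc}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathpazo}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tot}{Tot}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cU}{\mathscr{U}}
\newcommand{\cF}{\mathscr{F}}
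\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Test Vectors for Quiver Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sumray, Harrington and Nanda proved that the Laplacian spectrum of a quiver representation changes in a controlled way when the representation or the quiver is modified. From this they deduced that the search for compatible features of a dataset can be reduced to a quiver with one vertex. We give short and mutually independent proofs of their four main theorems, correcting the statements where necessary. Each proof compares two Dirichlet energies, and one dimension count converts these comparisons into eigenvalue bounds. In particular, the reduction theorem needs neither quiver operations nor Schur complements. We obtain it with explicit constants, and show that the shift of index in its upper bound can be removed.
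\end{abstract}

\maketitle

\section{Introduction}

A feature selector, such as principal components analysis, usually gives different answers on different parts of a dataset. If those parts form a cover, then the answers form a family of subspaces of one Hilbert space, indexed by the vertices of a directed graph. Sumray, Harrington and Nanda \cite{SHN} organise such a family into a quiver representation. They attach to it a {\bf quiver Laplacian}, whose low eigenvectors are features on which the various parts nearly agree. This operator is a close relative of the sheaf Laplacian of Hansen and Ghrist \cite{HG}.

Four main theorems, numbered I--IV, describe its spectrum in \cite{SHN}. They concern maps between representations, perturbations of the selector, operations on the quiver, and a reduction to a single vertex. The proofs there are layered. The second theorem is deduced from two applications of the first and a purpose-built coupling of measures. The fourth is reached by duplicating edges, sliding them along one another, deleting parallel edges and performing two rounds of Kron reduction, with a spectral estimate for each kind of move.

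\subsection*{This Paper} We remove these layers by asking the same question in every case:
\begin{quote}
{\em Which linear map between the two total spaces sends vectors of small energy to vectors of small energy?}
\end{quote}
For the reduction theorem, one projects a single feature onto all the selected subspaces; in the opposite direction, one reads off a single coordinate. Given the map, Lemma~\ref{lem:test} supplies a {\bf test vector} on which the two eigenvalues can be compared. We use nothing from \cite{SHN} except definitions, and we do not invoke the inequalities of Cauchy and Weyl or the interlacing theorem for Schur complements.

The tools are classical. Lemma~\ref{lem:test} is the dimension count behind the Courant--Fischer theorem \cite[\S4.2]{HJ}, and a related count begins the proof of \cite[Theorem 5.2]{SHN}. Comparing energies along a map between two Hilbert spaces is the method of Exner and Post \cite[Lemma 2.1]{EP}. Fabila-Carrasco, Lled\'o and Post \cite{FLP} treat operations on weighted graphs in a similar spirit. Wasserstein distances between graph spectra are studied in \cite{GHL}, and Knill \cite{Knill} compares graph spectra by means of Lidskii's inequality, as we do for feature selectors. Our contribution is the choice of maps and the resulting short route to the theorems of \cite{SHN}, for which we know of no proofs besides the original ones.

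\subsection*{Summary of Results}

We keep the numbering of \cite{SHN}, and write $\lambda_1(\bA)\le\lambda_2(\bA)\le\cdots$ for the Laplacian eigenvalues of a representation $\bA_\bullet$ of a quiver $Q$. The remaining terms are defined alongside the full statements.

\begin{theorem*}[I]
A family $\eta$ of linear maps $\bA_v\to\bA'_v$ with nullity $q$, pseudoinverse $\eta^+$ and defect $\partial(\eta)$ satisfies
\[
\sqrt{\lambda_i(\bA')}\le\|\eta^+\|\Big(\|\eta\|\sqrt{\lambda_{i+q}(\bA)}+\partial(\eta)\Big).
\]
\end{theorem*}
\noindent This is Theorem~\ref{thm:trans}. Its square is exactly the bound of \cite{SHN}, and in this form it is one triangle inequality.

\begin{theorem*}[II]
Suppose that the subspaces chosen by two selectors $\bS,\bT$ are within Grassmannian distance $\varepsilon<\pi/2$ at each vertex, and that their dimensions differ by $c$ in total. If $n$ is the larger total dimension and $\Delta$ is the maximum degree, then
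\[
W_1(\mu_\bS,\mu_\bT)\le\Delta\,(6c/n+8\sin\varepsilon).
\]
\end{theorem*}
\noindent This is Theorem~\ref{thm:stab}. Remark~\ref{rem:stab} recovers the explicit bound of \cite{SHN} for $c\le n$, and shows that it can fail for $c>n$.

\begin{theorem*}[III]
Let $\cA'_\bullet$ be obtained from a sheaf $\cA_\bullet$ on $Q$ by one of the operations below. Then, for explicit $r,k,w_1,w_2$ and the golden ratio $\varphi$,
\begin{align*}
\text{edge removal:}&\quad \lambda_i(\cA')\le\lambda_i(\cA)\le\lambda_{i+r}(\cA'),\\
\text{vertex removal:}&\quad \lambda_i(\cA)-w_1\le\lambda_i(\cA')\le\lambda_{i+k}(\cA)-w_2,\\
\text{homotopy:}&\quad \varphi^{-2}\lambda_i(\cA)\le\lambda_i(\cA')\le\varphi^2\lambda_i(\cA),\\
\text{Kron reduction:}&\quad \lambda_i(\cA)\le\lambda_i(\cA')\le\lambda_{i+k}(\cA).
\end{align*}
\end{theorem*}
\noindent These are Propositions~\ref{prop:remove}, \ref{prop:homotopy} and~\ref{prop:kron}. The first line is printed in \cite{SHN} with the two sheaves interchanged, and Remark~\ref{rem:remove} shows that the correction is needed.

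\begin{theorem*}[IV]
Let $\bN_\bullet$ be the combined representation of a selector over a cover whose quiver is weakly connected and has $\nu$ vertices. Let $\bA'_\bullet$ be its one-vertex reduction, and let $k$ be the drop in total dimension. Then
\[
\tfrac{1}{2\nu}\,\lambda_i(\bN)\le\lambda_i(\bA')\le\nu\,\lambda_{i+k}(\bN).
\]
\end{theorem*}
\noindent This is Theorem~\ref{thm:reduce}; in \cite{SHN} the constants are unspecified and may depend on the selector. Proposition~\ref{prop:noshift} goes further and bounds $\lambda_i(\bA')$ by an explicit multiple of $\lambda_i(\bN)$ itself.

\subsection*{Outline} We fix notation and construct test vectors in \S\ref{sec:lap}. Theorems I and II are proved in \S\ref{sec:stab}, Theorem III in \S\ref{sec:ops}, and Theorem IV in \S\ref{sec:red}. These three sections may be read in any order. Appendix~\ref{app} proves two standard facts which are used only for Theorem II.

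\section{Laplacians and Test Vectors}\label{sec:lap}

All Hilbert spaces are finite-dimensional over a fixed field $\mathbb K\in\{\mathbb R,\mathbb C\}$, and direct sums are orthogonal. For a linear map, $\|\cdot\|$ is the operator norm.

\subsection{Representations and Feature Selectors}\label{ssec:defs}

Let $Q=(s,t:Q_1\to Q_0)$ be a finite quiver. A {\em representation} $\bA_\bullet$ has a Hilbert space $\bA_v$ at each vertex and a linear map $\bA_e:\bA_{s(e)}\to\bA_{t(e)}$ on each edge.

\begin{definition}
The {\bf boundary operator} $B_\bA$ sends $x$ in $\Tot(\bA_\bullet):=\bigoplus_v\bA_v$ to the vector in $\bigoplus_e\bA_{t(e)}$ with components
\[
(B_\bA x)_e=\bA_ex_{s(e)}-x_{t(e)}.
\]
The {\bf Laplacian} is $L_\bA:=B_\bA^*B_\bA$, and the {\bf Dirichlet energy} is $\cE_\bA(x):=\ip{x,L_\bA x}=\|B_\bA x\|^2$. Vectors of zero energy are called {\bf sections}.
\end{definition}

A cover $\cU$ of a finite set $X$ determines a quiver $Q^\cU$. Its vertices are the nonempty subfamilies $\sigma\subset\cU$ with nonempty intersection, and it has one edge $\sigma\to\tau$ whenever $\sigma\supsetneq\tau$. Let $\Delta$ be the largest number of edges meeting a vertex, so that $\Delta<|Q_0^\cU|$ and $\Delta\le|Q_1^\cU|$.

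Fix a finite family $\cF$ of functions $X\to\mathbb K$ and an inner product on its span $\bV$. All we need to know about a {\bf feature selector} $\bS$ is that it provides a subspace $\bS_\sigma\subset\bV$ at each vertex $\sigma$. Write $\iota_\sigma:\bS_\sigma\to\bV$ for the inclusion, $\pi_\sigma$ for its adjoint, and $P_\sigma:=\iota_\sigma\pi_\sigma$ for the orthogonal projection. The spaces $\bS_\sigma$ and the maps $\pi_\tau\iota_\sigma$ form a representation $\bA^\bS_\bullet$ of $Q^\cU$.

\subsection{Test Vectors}

Let $L$ and $L'$ be positive semidefinite operators on Hilbert spaces $H$ and $H'$, with quadratic forms $\cE$ and $\cE'$. Fix orthonormal eigenbases, ordered by increasing eigenvalue. Let $W\subset H$ be a subspace of codimension at most $q$, and let $J:W\to H'$ be any linear map.

\begin{lemma}\label{lem:test}
For $1\le i\le\min\{\dim H-q,\dim H'\}$ there is a unit vector $x\in W$ with
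\[
\cE(x)\le\lambda_{i+q}(L)\qquad\text{and}\qquad\lambda_i(L')\,\|Jx\|^2\le\cE'(Jx).
\]
\end{lemma}
\begin{proof}
The span of the first $i+q$ eigenvectors of $L$ meets $W$ in dimension at least $i$. This intersection therefore contains a unit vector $x$ such that $Jx$ is orthogonal to the first $i-1$ eigenvectors of $L'$. Expand $x$ and $Jx$ in the two eigenbases.
\end{proof}

\begin{corollary}\label{cor:compare}
Let $a\ge0$ and $b\in\mathbb R$. If $\|Jx\|\ge\|x\|$ and $\cE'(Jx)\le a\,\cE(x)+b\|x\|^2$ for all $x\in W$, then $\lambda_i(L')\le a\,\lambda_{i+q}(L)+b$ for $1\le i\le\dim H-q$.
\end{corollary}
\begin{proof}
As $J$ is injective, $i\le\dim H'$. The test vector of Lemma~\ref{lem:test} gives
$\lambda_i(L')\le\cE'(Jx)\le a\,\lambda_{i+q}(L)+b$.
\end{proof}

\section{Spectral Stability}\label{sec:stab}

\subsection{Transformations}

Let $\bA_\bullet$ and $\bA'_\bullet$ be representations of $Q$. Regard a family of linear maps $\eta_v:\bA_v\to\bA'_v$ as one block diagonal map $\eta$ between the total spaces, with Moore--Penrose pseudoinverse $\eta^+$. Put $\kappa(\eta):=\|\eta\|\|\eta^+\|$, and define the {\em defect} of $\eta$ by
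\[
\partial(\eta)^2:=\sum_{e\in Q_1}\|D_e\|^2,\qquad D_e:=\bA'_e\eta_{s(e)}-\eta_{t(e)}\bA_e.
\]
It vanishes precisely when $\eta$ is a morphism.

\begin{theorem}[{\cite[Theorem 5.2]{SHN}}]\label{thm:trans}
Let $n=\dim\Tot(\bA_\bullet)$ and $q=\dim\ker\eta$. For $1\le i\le n-q$,
\[
\lambda_i(\bA')\le\Big(\kappa(\eta)\sqrt{\lambda_{i+q}(\bA)}+\|\eta^+\|\,\partial(\eta)\Big)^2.
\]
\end{theorem}
\begin{proof}
Since $n-q$ is the rank of $\eta$, Lemma~\ref{lem:test} gives a test vector $x$ for $W=(\ker\eta)^\perp$ and $J=\eta$. From $x=\eta^+\eta x$ we get $1\le\|\eta^+\|\|\eta x\|$. On each edge,
\[
(B_{\bA'}\eta x)_e=\eta_{t(e)}(B_\bA x)_e+D_ex_{s(e)}.
\]
The triangle inequality in $\bigoplus_e\bA'_{t(e)}$ now gives
\[
\sqrt{\lambda_i(\bA')}\le\|\eta^+\|\,\|B_{\bA'}\eta x\|\le\|\eta^+\|\big(\|\eta\|\,\|B_\bA x\|+\partial(\eta)\big),
\]
and $\|B_\bA x\|^2\le\lambda_{i+q}(\bA)$.
\end{proof}

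\begin{remark}
In \cite{SHN}, a vector is chosen in the image $\eta(Y)$ of a span $Y$ of eigenvectors, and is then lifted to $Y\cap(\ker\eta)^\perp$. Such a lift need not exist. Restricting to $(\ker\eta)^\perp$ before counting dimensions makes that step unnecessary.
\end{remark}

\subsection{Feature Selectors}

Let $S,T\subset\bV$ be subspaces, and let $r$ be the smaller of their dimensions. The singular values of the orthogonal projection $S\to T$ are the cosines of the {\em principal angles} $\theta_1,\dots,\theta_r\in[0,\pi/2]$. The {\em Grassmannian distance} between $S$ and $T$ is $(\sum_j\theta_j^2)^{1/2}$.

Let $\mu_\bS$ be the average of the Dirac measures at the eigenvalues of $\bA^\bS_\bullet$. It is supported in $[0,2\Delta]$, because $\|P_\tau x_\sigma-x_\tau\|^2\le2\|x_\sigma\|^2+2\|x_\tau\|^2$. The distance $W_1$ between two such measures is the least expected value of $|a-b|$ over couplings $(a,b)$.

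\begin{theorem}\label{thm:stab}
Let $\bS$ and $\bT$ be feature selectors whose representations have total dimensions $n\ge m\ge1$, and put $c:=\sum_\sigma|\dim\bS_\sigma-\dim\bT_\sigma|$. If each $\bS_\sigma$ is within Grassmannian distance $\varepsilon<\pi/2$ of $\bT_\sigma$, then
\[
W_1(\mu_\bS,\mu_\bT)\le\Delta\,(6c/n+8\sin\varepsilon).
\]
\end{theorem}
\begin{proof}
Extend both Laplacians by zero to operators $L,L'$ on the same space $\bigoplus_\sigma\bV$. An edge $\sigma\to\tau$ contributes to $L$ the blocks
\[
\begin{bmatrix}P_\sigma P_\tau P_\sigma&-P_\sigma P_\tau\\-P_\tau P_\sigma&P_\tau\end{bmatrix},
\]
in which each of the two projections occurs four times. Replace these factors, one at a time, by the projections $P'_\sigma,P'_\tau$ belonging to $\bT$. In the trace norm, Proposition~\ref{prop:proj} gives
\[
\|L-L'\|_1\le4\Delta\sum_\sigma\|P_\sigma-P'_\sigma\|_1\le4\Delta\,(c+2n\sin\varepsilon).
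\]
The largest $n$ eigenvalues of $L$ have distribution $\mu_\bS$, and those of $L'$ have distribution $\mu':=\frac mn\mu_\bT+\frac{n-m}n\delta_0$. Matching them in order, Proposition~\ref{prop:lidskii} gives $W_1(\mu_\bS,\mu')\le\|L-L'\|_1/n$. To pass from $\mu'$ to $\mu_\bT$ we move mass $(n-m)/n\le c/n$ through a distance at most $2\Delta$. Add the two costs.
\end{proof}

\begin{remark}\label{rem:stab}
Put $t=c/n$ and $s=\sin\varepsilon$. Theorem II of \cite{SHN} has the form
\begin{equation}\label{eq:fg}
W_1(\mu_\bS,\mu_\bT)\le|Q_1^\cU|\,\big[f\,t+g\,(1-t)\big],
\end{equation}
with $g$ vanishing at $\varepsilon=0$. Theorem~\ref{thm:stab} gives this for every $t$, with $f=6+8s$ and $g=8s$. The functions in \cite[Corollary 5.5]{SHN} are instead $f=8-4s^2$ and
\[
g=4\big(2\sec\varepsilon\tan\varepsilon+(1+\sec^2\varepsilon)\tan^2\varepsilon+\sec^2\varepsilon-\cos^2\varepsilon\big)\ge8s+16s^2.
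\]
For $t\le\frac12$ our bound implies that one, since then
\[
ft+g(1-t)-(6t+8s)\ge(2-8s+12s^2)\,t\ge0.
\]
For $\frac12\le t\le1$ it follows from $W_1\le2\Delta$ and $ft\ge2$. For $t>1$ that choice of $f,g$ fails, as the bracket in \eqref{eq:fg} tends to $-\infty$ when $\varepsilon\to\pi/2$. This case does occur: if each selector chooses a line at one vertex and zero elsewhere, and the two vertices differ, then $t=2$.
\end{remark}

\section{Operations on the Quiver}\label{sec:ops}

A {\bf sheaf} $\cA_\bullet$ on $Q$ has a Hilbert space at each vertex and each edge, together with linear maps $\cA^s_e:\cA_{s(e)}\to\cA_e$ and $\cA^t_e:\cA_{t(e)}\to\cA_e$. Its boundary operator on $\bigoplus_v\cA_v$ is
\[
(B_\cA x)_e=\cA^s_ex_{s(e)}-\cA^t_ex_{t(e)}.
\]
The Laplacian, energy and sections are defined as before; representations are the case $\cA^t_e=\id$. Reversing an edge leaves the energy unchanged. When $e$ is not a loop, we write $\cA_{v,e}$ for the map at its endpoint $v$. Throughout this section $n:=\sum_v\dim\cA_v$.

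\subsection{Removal}

\begin{proposition}\label{prop:remove}
Let $\cA'_\bullet$ be the restriction of $\cA_\bullet$ to a subquiver.
\begin{enumerate}
\item Suppose a set $R$ of edges is removed, and put $r:=\sum_{e\in R}\dim\cA_e$. Then $\lambda_i(\cA')\le\lambda_i(\cA)$ for $i\le n$, and $\lambda_i(\cA)\le\lambda_{i+r}(\cA')$ for $i\le n-r$.
\item Suppose a set $Z$ of vertices is removed with its incident edges, and put $k:=\sum_{v\in Z}\dim\cA_v$. For $u\notin Z$ let $G_u:=\sum_e\cA_{u,e}^*\cA_{u,e}$, summed over the edges joining $u$ to $Z$. If all the $G_u$ have spectrum in $[w_2,w_1]$, then for $i\le n-k$,
\[
\lambda_i(\cA)-w_1\le\lambda_i(\cA')\le\lambda_{i+k}(\cA)-w_2.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
In (1) we have $\cE_{\cA'}\le\cE_\cA$, with equality on the subspace where $(B_\cA x)_e=0$ for all $e\in R$. This has codimension at most $r$, so Corollary~\ref{cor:compare} with $Jx=x$ gives both bounds. In (2) we have $\cE_\cA(x,0)=\cE_{\cA'}(x)+\sum_{u\notin Z}\ip{x_u,G_ux_u}$. Apply Corollary~\ref{cor:compare} to $x\mapsto(x,0)$ and to its inverse, whose domain has codimension $k$.
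\end{proof}

\begin{remark}\label{rem:remove}
For graphs, (1) is well known \cite{vdH}. The opposite inequality $\lambda_i(\cA)\le\lambda_i(\cA')$, stated for positive eigenvalues in \cite[Proposition A.1(a)]{SHN}, is false: removing an edge from a triangle changes its spectrum from $0,3,3$ to $0,1,3$. In (2), with $\sigma_{\max}$ and $\sigma_{\min}$ the extreme values of the norm on the image of the unit sphere, one may take
\[
w_1=\max_{u\notin Z}\sum_e\sigma_{\max}(\cA_{u,e})^2,\qquad w_2=\min_{u\notin Z}\sum_e\sigma_{\min}(\cA_{u,e})^2.
\]
These are the constants of \cite[Proposition A.1(b)]{SHN}, where the set $V$ in the formulas must be read as the set of surviving vertices.
\end{remark}

\subsection{Homotopy}

Take disjoint pairs of distinct edges $e:u\to v$ and $f:u\to w$ such that $\cA_e=\cA_f$ and $\cA^s_e=\cA^s_f$ within each pair. The associated {\bf homotopy} $\cA'_\bullet$ replaces each $f$ by an edge $v\to w$ carrying the same space, with source map $\cA^t_e$ and target map $\cA^t_f$.

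\begin{proposition}[{\cite[Proposition 6.5]{SHN}}]\label{prop:homotopy}
With $\varphi=(1+\sqrt5)/2$, we have $\varphi^{-2}\lambda_i(\cA)\le\lambda_i(\cA')\le\varphi^2\lambda_i(\cA)$ for $i\le n$.
\end{proposition}
\begin{proof}
On each pair, the components $(a,b)$ of $B_\cA x$ become the components $(a,b-a)$ of $B_{\cA'}x$. The form $\|a\|^2+\|b-a\|^2$ has matrix $\left[\begin{smallmatrix}2&-1\\-1&1\end{smallmatrix}\right]$, with eigenvalues $\varphi^{\pm2}$. Hence $\varphi^{-2}\cE_\cA\le\cE_{\cA'}\le\varphi^2\cE_\cA$, and Corollary~\ref{cor:compare} applies.
\end{proof}

\subsection{Kron Reduction}

Let $Z$ be a set of vertices, of degrees $d_v\ge1$, such that no edge has both ends in $Z$. Assume that for every $v\in Z$ there is an $\alpha_v>0$ making $U_e:=\alpha_v^{-1/2}\cA_{v,e}$ an isometry for each edge $e$ at $v$. Write $u(e)$ for the other end of $e$, and put $F_e:=\cA_{u(e),e}$. The {\bf Kron reduction} $\cA'_\bullet$ removes $Z$ and its incident edges, and then adds for every $v\in Z$:
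\begin{itemize}
\item for each edge $e$ at $v$, a loop at $u(e)$ with space $\cA_e$ and maps $(\id-U_eU_e^*)F_e$ and $0$;
\item for each pair $\{e,f\}$ of distinct edges at $v$, an edge joining $u(e)$ to $u(f)$ with space $\cA_v$ and maps $d_v^{-1/2}U_e^*F_e$ and $d_v^{-1/2}U_f^*F_f$.
\end{itemize}
As with graphs \cite{DB}, \cite[\S4.2]{HG}, the effect is to minimise the energy over the removed coordinates.

\begin{proposition}[{\cite[Proposition 6.9]{SHN}}]\label{prop:kron}
The sheaves $\cA_\bullet$ and $\cA'_\bullet$ have isomorphic spaces of sections. With $k:=\sum_{v\in Z}\dim\cA_v$, we have $\lambda_i(\cA)\le\lambda_i(\cA')\le\lambda_{i+k}(\cA)$ for $i\le n-k$.
\end{proposition}
\begin{proof}
Write vectors as $(x,z)$, where $z$ is the part over $Z$. Fix $v\in Z$, put $a_e:=F_ex_{u(e)}$ and $b_e:=U_e^*a_e$ for the edges at $v$, and let $\bar b$ be the mean of the $b_e$. By Pythagoras and the usual variance identity, these edges contribute
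\begin{align*}
\sum_e\|a_e-\sqrt{\alpha_v}\,U_ez_v\|^2
&=\sum_e\|a_e-U_eb_e\|^2+\sum_e\|b_e-\sqrt{\alpha_v}\,z_v\|^2\\
&=\sum_e\|a_e-U_eb_e\|^2+\frac1{d_v}\sum_{\{e,f\}}\|b_e-b_f\|^2+d_v\|\bar b-\sqrt{\alpha_v}\,z_v\|^2.
\end{align*}
The two sums in the last line are the energies of the added edges. With $h_v(x):=\bar b/\sqrt{\alpha_v}$, which is linear in $x$, we therefore have
\[
\cE_\cA(x,z)=\cE_{\cA'}(x)+\sum_{v\in Z}d_v\alpha_v\|z_v-h_v(x)\|^2.
\]
Thus $x\mapsto(x,h(x))$ identifies the spaces of sections. Apply Corollary~\ref{cor:compare} to this map for the first inequality, and to $(x,0)\mapsto x$ for the second.
\end{proof}

\section{Reduction to a Single Vertex}\label{sec:red}

Return to the setting of \S\ref{ssec:defs}. Assume that $Q=Q^\cU$ is weakly connected, put $\nu:=|Q_0|$, and fix a vertex $\sigma_0$.

The {\bf combined representation} $\bN_\bullet$ of \cite[Definition 3.7]{SHN} enlarges $\bA^\bS_\bullet$ as follows. For each edge $e:\sigma\to\tau$ there is a new vertex carrying $\bV$, which receives two new edges from $\sigma$ carrying $\iota_\sigma$ and $P_\tau\iota_\sigma$. A vector of the total space is a pair $(x,y)$ with $x_\sigma\in\bS_\sigma$ and $y_e\in\bV$, and its energy is
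\begin{equation}\label{eq:N}
\cE_\bN(x,y)=\sum_{e:\sigma\to\tau}\Big(\|x_\sigma-y_e\|^2+\|y_e-P_\tau x_\sigma\|^2+\|P_\tau x_\sigma-x_\tau\|^2\Big).
\end{equation}

\begin{theorem}[{cf.\ \cite[Theorem 7.1]{SHN}}]\label{thm:reduce}
The quiver with one vertex and $\nu$ loops has a representation $\bA'_\bullet$ on the space $\bS_{\sigma_0}$ with Laplacian
\[
L_{\bA'}=\sum_{\tau\in Q_0}\big[\id-\pi_{\sigma_0}\iota_\tau\pi_\tau\iota_{\sigma_0}\big].
\]
If $n:=\dim\Tot(\bN_\bullet)$ and $k:=n-\dim\bS_{\sigma_0}$, then for $1\le i\le n-k$,
\[
\frac1{2\nu}\,\lambda_i(\bN)\le\lambda_i(\bA')\le\nu\,\lambda_{i+k}(\bN).
\]
\end{theorem}
\begin{proof}
The summand $K_\tau:=\id-\pi_{\sigma_0}P_\tau\iota_{\sigma_0}$ is Hermitian, with quadratic form $\|v-P_\tau v\|^2\ge0$. Placing $\id+K_\tau^{1/2}$ on the loop indexed by $\tau$ gives the required Laplacian, and
\begin{equation}\label{eq:A}
\cE_{\bA'}(v)=\sum_{\tau\in Q_0}\dist(v,\bS_\tau)^2\le\nu\|v\|^2.
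\end{equation}

For the first inequality, send $v\in\bS_{\sigma_0}$ to $Jv=(x,y)$, where $x_\sigma:=P_\sigma v$ and $y_e:=x_{s(e)}$. Then $\|Jv\|\ge\|x_{\sigma_0}\|=\|v\|$. In each summand of \eqref{eq:N} the first difference vanishes, the second is orthogonal to $\bS_\tau$, and the third lies in $\bS_\tau$. The summand thus equals
\[
\|P_\sigma v-P_\tau v\|^2\le2\dist(v,\bS_\sigma)^2+2\dist(v,\bS_\tau)^2.
\]
Each vertex meets fewer than $\nu$ edges, so $\cE_\bN(Jv)\le2\nu\,\cE_{\bA'}(v)$. Apply Corollary~\ref{cor:compare}.

For the second inequality we may assume $\nu>1$, as otherwise $L_{\bA'}=0$. Let $W\subset\Tot(\bN_\bullet)$ consist of the vectors $z$ supported at $\sigma_0$, and let $Jz=v$ be the value there. Then $W$ has codimension $k$ and $J$ is an isometry. Some edge of $Q$ meets $\sigma_0$, and it contributes at least $\|v\|^2$ to \eqref{eq:N}, through either the first or the third term. Hence $\cE_{\bA'}(Jz)\le\nu\,\cE_\bN(z)$ by \eqref{eq:A}. Apply Corollary~\ref{cor:compare} again.
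\end{proof}

This completes the proof of the reduction theorem. Its last paragraph also shows that $\lambda_{k+1}(\bN)\ge1$ when $\nu>1$ and $k<n$, so the shifted upper bound cannot detect small eigenvalues. The following supplement does. It uses the familiar path argument for discrete Poincar\'e inequalities \cite{DS}.

\begin{proposition}\label{prop:noshift}
Suppose every vertex of $Q$ is joined to $\sigma_0$ by an undirected path with at most $\rho$ edges, and put $\ell:=3\rho+1$. For $1\le i\le n-k$,
\[
\lambda_i(\bA')\le4\ell\nu\,(\nu+|Q_1|)\,\lambda_i(\bN).
\]
\end{proposition}
\begin{proof}
Let $z=(x,y)$ be a test vector for $W=\Tot(\bN_\bullet)$ and $J(x,y)=x_{\sigma_0}$. Put $v:=x_{\sigma_0}$ and $E:=\cE_\bN(z)\le\lambda_i(\bN)$. The differences in a summand of \eqref{eq:N} are the steps of the chain $x_\sigma,\,y_e,\,P_\tau x_\sigma,\,x_\tau$. So each of the $\nu+|Q_1|$ components $w$ of $z$ is reached from $v$ in at most $\ell$ distinct steps, and $\|w-v\|^2\le\ell E$ by Cauchy--Schwarz. Since $x_\tau\in\bS_\tau$, this gives
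\[
\lambda_i(\bA')\|v\|^2\le\cE_{\bA'}(v)\le\nu\ell E\qquad\text{and}\qquad1=\|z\|^2\le2(\nu+|Q_1|)\big(\|v\|^2+\ell E\big).
\]
Multiply the second estimate by $\lambda_i(\bA')$, which is at most $\nu$ by \eqref{eq:A}, and insert the first.
\end{proof}

\appendix
\section{Classical Results on the Trace Norm}\label{app}

The trace norm $\|M\|_1$ is the sum of the singular values of $M$. It is a norm, and $\|AMB\|_1\le\|A\|\|M\|_1\|B\|$; see \cite[Chapter IV]{Bhatia}. Both facts below are standard, as are their proofs. The first is the simplest case of Lidskii's inequality \cite[\S III.4]{Bhatia}.

\begin{proposition}\label{prop:lidskii}
Positive semidefinite operators $L,L'$ on the same space satisfy $\sum_i|\lambda_i(L)-\lambda_i(L')|\le\|L-L'\|_1$.
\end{proposition}
\begin{proof}
Split $L-L'=D_+-D_-$ into its positive and negative parts, and put $M:=L+D_-=L'+D_+$. By Corollary~\ref{cor:compare}, $\lambda_i(M)$ is at least $\lambda_i(L)$ and at least $\lambda_i(L')$. The sum is therefore at most $\tr(M-L)+\tr(M-L')=\tr D_-+\tr D_+=\|L-L'\|_1$.
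\end{proof}

\begin{proposition}\label{prop:proj}
If $P,P'$ are the orthogonal projections onto subspaces $S,T$ with principal angles $\theta_1,\dots,\theta_r$, then $\|P-P'\|_1\le|\dim S-\dim T|+2\sum_j\sin\theta_j$.
\end{proposition}
\begin{proof}
The singular value decomposition gives orthonormal bases $(u_j)$ of $S$ and $(v_j)$ of $T$ with $\ip{u_j,v_j}=\cos\theta_j$ for $j\le r$. Then $P-P'$ is $\sum_{j\le r}(u_ju_j^*-v_jv_j^*)$, plus or minus a projection of rank $|\dim S-\dim T|$. The $j$-th summand is Hermitian, with rank at most two and trace zero, and its square has trace $2\sin^2\theta_j$. Its trace norm is therefore $2\sin\theta_j$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bhatia} R.~Bhatia. {\em Matrix Analysis}. Springer, 1997.

\bibitem{DS} P.~Diaconis and D.~Stroock. Geometric bounds for eigenvalues of Markov chains. {\em Ann. Appl. Probab.}, 1:36--61, 1991.

\bibitem{DB} F.~D\"orfler and F.~Bullo. Kron reduction of graphs with applications to electrical networks. {\em IEEE Trans. Circuits Syst. I}, 60:150--163, 2013.

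\bibitem{EP} P.~Exner and O.~Post. Convergence of spectra of graph-like thin manifolds. arXiv:math-ph/0312028, 2003.

\bibitem{FLP} J.~S. Fabila-Carrasco, F.~Lled\'o and O.~Post. Spectral preorder and perturbations of discrete weighted graphs. arXiv:2005.08080, 2020.

\bibitem{GHL} J.~Gu, B.~Hua and S.~Liu. Spectral distances on graphs. arXiv:1402.6041, 2014.

\bibitem{HG} J.~Hansen and R.~Ghrist. Toward a spectral theory of cellular sheaves. {\em J. Appl. Comput. Topol.}, 3:315--358, 2019.

\bibitem{vdH} J.~van den Heuvel. Hamilton cycles and eigenvalues of graphs. {\em Linear Algebra Appl.}, 226--228:723--730, 1995.

\bibitem{HJ} R.~A. Horn and C.~R. Johnson. {\em Matrix Analysis}, 2nd edition. Cambridge University Press, 2013.

\bibitem{Knill} O.~Knill. The McKean--Singer formula in graph theory. arXiv:1301.1408, 2013.

\bibitem{SHN} O.~Sumray, H.~A. Harrington and V.~Nanda. Quiver Laplacians and feature selection. arXiv:2404.06993, 2024.

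\end{thebibliography}

\end{document}
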